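# The Price of Alphabetic Order under Exponential Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requiring a binary code tree to be alphabetic can add up to one bit to the cost $\log_a\sum_i w(i)a^{l(i)}$. This note asks how much of that bit is needed in the worst case when no item dominates, that is, in the limit where the largest escort probability tends to zero. (For $a\le 1/2$ this means that many items tie for the largest probability.) For $a\ge1$ the whole bit is needed, but for $a<1$ it is not. The price of order is exactly $\log_a\frac{1+a^2}{2}$ for $a_*\le a<1$, where $a_*\approx0.6823$ solves $a^3+a=1$, and is strictly below this expression for $1/2<a<a_*$. We also find the price exactly on a short interval below $a_*$ and for $a\le1/2$, and to leading order as $a\downarrow1/2$, where it vanishes at a rate governed by the golden ratio. Its exact value on the rest of $(1/2,a_*)$ is left open.

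## 1 Introduction

Binary trees serve both as prefix codes and as search procedures. Item $i\in\{1,\dots,n\}$ has probability $w(i)\ge0$ and a leaf at depth $l(i)$. The tree is *alphabetic* if its leaves read $1,\dots,n$ from left to right, so that every decision is a comparison. The exponential cost of a tree is
$$L_a(w,\boldsymbol l)=\log_a\sum_{i=1}^n w(i)a^{l(i)},$$
understood as expected length when $a=1$. For $a<1$, the sum is the probability that a search ends before a memoryless deadline [3]. Let $L_a^{\rm h}(w)$ be the minimum cost over all trees and $L_a^{\rm alph}(w)$ the minimum over alphabetic trees.

A Huffman-like algorithm finds $L^{\rm h}_a$ [12, 13, 15]. For $a>1/2$, Campbell [7] showed that $H_\alpha\le L_a^{\rm h}\le H_\alpha+1$, where
$$\alpha=\frac1{1+\lg a},\qquad H_\alpha(w)=\frac1{1-\alpha}\lg\sum_i w(i)^\alpha,$$
and $\lg=\log_2$. Baer [2] solved the alphabetic problem for $a<1$ by dynamic programming and gave the bound $L_a^{\rm alph}<L_a^{\rm h}+1$ for $1/2<a<1$. The extra bit is approached by the input $(\epsilon,1-2\epsilon,\epsilon)$, in which one item carries almost all the probability.

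For nonalphabetic codes, it is well known that such inputs are misleading. Gallager [10] showed that Huffman redundancy is at most $0.087$ plus the largest probability, and related bounds for exponential costs appear in [4, 5]. We ask the corresponding question about the bit that pays for order.

**Definition 1.** For $a>1/2$, let $q_a(w)=\max_i w(i)^\alpha/\sum_jw(j)^\alpha$ be the largest *escort probability*. For $a\le1/2$, let $q_a(w)$ be its limit as $\alpha\to\infty$, the reciprocal of the number of items of largest weight. The *price of order* is
$$\Delta(a)=\lim_{\theta\downarrow0}\ \sup\{L_a^{\rm alph}(w)-L_a^{\rm h}(w): q_a(w)\le\theta\}.$$

For $a>1/2$, long blocks from a nonconstant memoryless source have small $q_a$, in whatever order they are listed. Items of zero weight must still receive leaves; by continuity, using tiny positive weights instead does not change $\Delta$.

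For expected length, Kleitman and Saks [14] found the costliest ordering of given weights. The $H+2$ bound of Gilbert and Moore [11] has also been improved by terms such as $w(1)+w(n)$ and $\sum_i\min(w(i),w(i+1))$ [6, 8, 16]. These terms vanish when the weights are interleaved with zeros, and such inputs cost the full bit however small $q_1$ is. For $a<1$, we know of no earlier bound on $\Delta(a)$ below $1$.

Here we show that a deadline changes the answer. Put
$$c_1=\frac{1+a^2}2,\qquad c_2=\frac{a^{-1}+a+a^2+a^3}4,\qquad c_2-c_1=\frac{(1-a)(1-a-a^3)}{4a},$$
and let $a_*$ be the real root of $a^3+a=1$. Let $\varphi=(1+\sqrt5)/2$ and $\beta=\ln\varphi/\ln(2/\varphi)\approx2.27$.

**Result 1.**

1. For $a\ge1$, $\Delta(a)=1$.
2. For $1/2<a<1$, $\Delta(a)\le\log_ac_1<1$, and $\Delta(a)=\log_ac_1$ if and only if $a\ge a_*$.
3. For some $a_0<a_*$, $\Delta(a)=\log_ac_2$ on $[a_0,a_*]$. Thus $\Delta$ has a corner at $a_*$.
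4. As $a\downarrow1/2$, $\Delta(a)=(\beta\lg\alpha+O(1))/\alpha$.
5. For $0<a\le1/2$, $\Delta(a)=\log_a\dfrac{a(1-a)}{1-a-a^2}$, which is $0$ at $a=1/2$.

For example, $\Delta(0.9)\approx0.947$ and $\Delta(0.7)\approx0.825$.

We first show that, instead of adding one bit to every codeword, one can add none to about half of them and two to the rest. We then prove matching lower bounds, locate the transition at $a_*$, and finally treat small $a$.

## 2 Alphabetic Trees from Nonalphabetic Trees

A *dyadic interval* has the form $[k2^{-l},(k+1)2^{-l})$ with $k,l\in\mathbb Z$. A *run* is a block of consecutive items, and a *layout* of a run assigns its items disjoint dyadic intervals in left-to-right order. A layout of all items in $[0,1)$ is an alphabetic code, with an interval of length $2^{-l}$ representing a codeword of length $l$.

If $t$ is a power of two, every interval of length $2t$ contains a dyadic interval of length $t$. Lengths satisfying the Kraft inequality can therefore be made alphabetic by adding one to each [1, 16], so $\Delta(a)\le1$ for every $a$.

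Fix lengths $\boldsymbol l$ satisfying the Kraft inequality. Call $s_i=2^{-l(i)}$ the *size* of item $i$, and let $\sigma=\max_is_i$. In a layout, define $D_i$ by writing the length of the interval of item $i$ as $s_i2^{-D_i}$, so that $D_i$ is the number of bits added.

**Definition 2.** A *scheme* for a run is a randomized rule that, given a starting point $x$, produces an end point $x'$ and a layout of the run in $[x,x')$ with intervals of length at most $2\sigma$. The rule must commute with translation by $2\sigma$, and if $x$ is uniform modulo $2\sigma$, then $x'$ must be too. For such $x$, its *advance* is $E[x'-x]$.

Schemes for adjacent runs can be concatenated, and their advances add. Schemes for the same run can be mixed by an independent coin toss. We use three schemes for a single item of size $s$. In each, the item takes the leftmost dyadic interval of the stated length in $[x,x')$.

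- The *short step* has $x'=x+s/2$ and $D=2$.
- The *long step* has $x'=x+2s$ and $D=0$.
- The *split step* has $x'=x+s/2$ and $D=2$ if $x\bmod s<s/2$. Otherwise it has $x'=x+3s/2$ and $D=0$.

In the last case, $x\in[ks+s/2,(k+1)s)$ for some integer $k$, so $[x,x')$ does contain $[(k+1)s,(k+2)s)$. The split step translates the first halves of the length-$s$ dyadic intervals onto the second halves, and the second halves onto the first halves. It is thus a measure-preserving bijection of the line that commutes with translation by $s$, and hence a scheme. Its advance is $s$, and $D$ is $0$ or $2$ with equal probability.

Randomly shifting the Gilbert–Moore construction is a known device [9]. The point of the split step is that it keeps the shift uniform at all scales while varying the distance moved. A Lagrangian patching argument turns expected advance into a true constraint.

**Lemma 1.** *Suppose the whole input has a scheme with advance at most $1-9\sigma$, and let $p_1,\dots,p_n$ be bounded functions. Then some layout in $[0,1)$ has $\sum_ip_i(D_i)$ at least its expectation under the scheme, and gives each item a value $D_i$ that the scheme can give it.*

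**Proof.** Put $\rho=2\sigma$. For an assignment $A$ of interval lengths, let $p(A)=\sum_ip_i(D_i)$. Place the intervals as far left as possible starting from $0$, let $e_k(A)$ be the right end of the $k$th, and put $e_0=0$ and $e=e_n$. Then $0<e_k-e_{k-1}<2\rho$.

Starting the scheme uniformly in $[0,\rho)$ gives a random assignment with $E[e]\le1-4\rho$. The mean of $(e,p)$ is a convex combination of finitely many of its values, so we may assume that finitely many assignments occur. Consider the finite family of all assignments in which each item has a length that occurs for it.

Let $t=1-3\rho$. If some maximizer of $p$ has $e\le t$, we are done. Otherwise increase $\lambda$ from $0$ until $p-\lambda e$ first has a maximizer with $e\le t$. At that $\lambda$ it has maximizers $A$ and $B$ with $e(A)\le t<e(B)$. Call the maximum $\Phi$.

The quantity $E_k=e_k(B)+e(A)-e_k(A)$ goes from $e(A)$ to $e(B)$ in increments less than $2\rho$, so $t\le E_k\le t+2\rho$ for some $k$. Let $C$ follow $B$ on the first $k$ items and $A$ afterward, and let $C'$ do the opposite. A layout can be translated by any multiple of $\rho$, so
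$$e(C)\le E_k+\rho\le1,\qquad e(C')\le e(A)+e(B)-E_k+\rho.$$
Since $p(C)+p(C')=p(A)+p(B)$ and $p(C')\le\Phi+\lambda e(C')$, we get
$$p(C)\ge\Phi+\lambda(E_k-\rho)\ge\Phi+\lambda(1-4\rho)\ge E[p].\qquad\square$$

**Theorem 1.** *Let $\boldsymbol l$ satisfy the Kraft inequality, and let $\sigma=2^{-\min_i l(i)}$. For any $v(1),\dots,v(n)\ge0$, there is an alphabetic code with lengths $l'(i)\le l(i)+2$ such that*
$$\sum_{i:\,l'(i)\le l(i)}v(i)\ \ge\ \Big(\frac12-9\sigma\Big)\sum_iv(i).$$

**Proof.** If $18\sigma\ge1$, take short steps from $0$. Otherwise take short steps throughout with probability $18\sigma$, and split steps throughout with the remaining probability. The advance is at most $1-9\sigma$, and each $D_i$ is $0$ with probability $1/2-9\sigma$. Apply Lemma 1 with $p_i(D)=v(i)\mathbf 1[D=0]$. $\square$

**Corollary 1.** *For $1/2<a<1$, an optimal nonalphabetic tree has $\sigma\le2^\alpha q_a(w)$. If $2^\alpha q_a(w)\le1/18$, then*
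$$L_a^{\rm alph}(w)-L_a^{\rm h}(w)\le\log_a\big(c_1-9(1-a^2)2^\alpha q_a(w)\big).$$
*In particular, $\Delta(a)\le\log_ac_1$.*

**Proof.** Define the weight of a subtree as $\sum w(i)a^{\text{depth}(i)}$, with depths measured from its own root. Let $d$ be the least leaf depth in an optimal tree. Every subtree at depth $d+1$ has weight at most $w_{\max}$, since otherwise exchanging it with a leaf at depth $d$ would improve the tree. Each of the $2^d$ subtrees at depth $d$ therefore has weight at most $2aw_{\max}$. With Campbell's bound, this gives
$$a\Big(\sum_iw(i)^\alpha\Big)^{1/\alpha}\le\sum_iw(i)a^{l(i)}\le(2a)^{d+1}w_{\max}.$$
Raising to the power $\alpha$ and using $(2a)^\alpha=2$ yields $2^{-d}\le2^\alpha q_a(w)$. Now apply Theorem 1 with $v(i)=w(i)a^{l(i)}$. $\square$

## 3 Interleaved Inputs and Lower Bounds

For $N=2^m$ with $m\ge1$, let $w^{(m)}=(0,1,0,1,\dots,1,0)/N$. This input has $N$ *heavy* items, and $q_a(w^{(m)})=1/N$. A nonalphabetic tree can give length $m$ to all heavy items but one, and length $m+1$ to that one. Hence $L_a^{\rm h}(w^{(m)})\le m+o(1)$ as $m\to\infty$.

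An alphabetic tree can pair each heavy item with a zero, giving it length $m+1$. It can instead alternate heavy leaves with subtrees $(0,1,0)$, giving lengths $m$ and $m+2$ except at one end. The two trees have asymptotically the same expected length, but the second is better against a deadline.

Fix any alphabetic code for $w^{(m)}$, and let $d_1,\dots,d_N$ be the heavy depths. A *level-$k$ cell* is a dyadic subinterval of $[0,1)$ of length $2^{-k}$. It is *free* if no heavy interval contains it. Let $f_k$ be the number of free level-$k$ cells, and let $N_k=\#\{i:d_i\le k\}$.

**Lemma 2.** *For $k\ge1$, $f_{k-1}\ge N_k+1$.*

**Proof.** Heavy intervals touch neither each other nor the ends of $[0,1)$. Those of depth less than $k$ therefore divide the free level-$(k-1)$ cells into $N_{k-1}+1$ nonempty stretches. A stretch of $r$ cells contains $2r$ level-$k$ cells. Heavy intervals of depth $k$ cannot use the first of these, the last, or two adjacent ones, so there are at most $r-1$ of them. Summing over stretches gives $N_k-N_{k-1}\le f_{k-1}-N_{k-1}-1$. $\square$

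**Theorem 2.** *For $a\ge1$, $\Delta(a)=1$. For $2/3\le a<1$, $\Delta(a)\ge\log_a\max(c_1,c_2)$.*

**Proof.** Put $j_i=d_i-m$ and
$$K_r(j)=2^{-j}\mathbf 1[j<r]+2^{1-r}\mathbf 1[j\le r].$$
Since $2^{1-k}f_{k-1}=1-\sum_{d_i<k}2^{-d_i}$, Lemma 2 with $k=m+r$ gives
$$\frac1N\sum_iK_r(j_i)\le1\qquad(r=0,1,2).\tag{1}$$

For every integer $j$ we have $3-j\le2K_2(j)$, so the mean of the $j_i$ is at least $1$. By Jensen's inequality, $L_a^{\rm alph}(w^{(m)})\ge m+1$ for $a\ge1$. This proves the first claim.

For $2/3\le a<1$, put $c=\max(c_1,c_2)$ and
$$B(j)=a^3+2a^2(1-a)K_2(j)+a(1-a)^2K_1(j)+(c-a)K_0(j).$$
The four coefficients are nonnegative and sum to $c$. Direct evaluation gives $B(j)=a^3$ for $j\ge3$, and
$$B(2)=a^2,\quad B(1)=a,\quad B(0)=1+2(c-c_1),\quad B(-1)=a^{-1}+4(c-c_2).$$
Because $a\ge2/3$,
$$2(c-a^3)\ge(1-a)(1+a+2a^2)\ge(1-a)a^{-2}.$$
For $j\le-1$, it follows that
$$B(j-1)-B(j)=(c-a^3)2^{-j}\ge(1-a)a^{j-1}=a^{j-1}-a^j.$$
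Thus $B(j)\ge a^j$ for every integer $j$. By (1), $\frac1N\sum_ia^{j_i}\le c$, so $L_a^{\rm alph}(w^{(m)})\ge m+\log_ac$. $\square$

Together with Corollary 1, this gives $\Delta(a)=\log_ac_1$ for $a_*\le a<1$.

## 4 Bounds Below the Threshold

For $a<a_*$, four consecutive items of equal size can do better than split steps. An arbitrary input need not contain such groups, but we will show that changes of size also allow a gain.

**Theorem 3.** *For $1/2<a<a_*$,*
$$\Delta(a)\le\log_a\big(c_1+\min(c_2-c_1,10^{-6})\big).$$

With Theorem 2, this completes parts 2 and 3 of Result 1.

**Proof.** Let $\boldsymbol l$ be optimal for the nonalphabetic problem, and let $\delta=\min(c_2-c_1,10^{-6})>0$. Note that $c_1+\delta<3/4$.

Call $E[a^{D_i}]$ the *return* of item $i$ under a scheme, and call a scheme *fair* if all returns are at least $c_1$. Let $S(R)$ be the total size of a run $R$. Let $\Gamma(R)$ be the infimum of the advance minus $S(R)$, over schemes for $R$ with all returns at least $c_1+\delta$. By concatenation, $\Gamma$ is subadditive.

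Replacing a fair scheme by long steps with probability $4\delta$ makes all returns at least $c_1+\delta$. Hence a fair scheme with advance at most $S(R)-\gamma$, where $\gamma\ge0$, gives
$$\Gamma(R)\le4\delta S(R)-\gamma/2.\tag{2}$$

Fix a size $s$. Call items of size $s$ *large*, and call a possibly empty run of total size at most $s/32$ *dust*. Dust can be laid out with all $D_i=0$ in any interval of length $s/16$, and with some values $D_i$ in any interval of positive length. We prove three local bounds.

*(a) A large item followed by dust has $\Gamma\le5\delta s$.*

Take a split step, and put the dust between the right end of the large item's interval and $x'$. This gap is uniform on $(0,s/2)$ or on $(0,s/4)$, each with probability $1/2$. It is shorter than $s/16$ with probability $3/16$, so every dust item has return at least $3/4$. The scheme is fair and has advance $s$, so (2) applies with $\gamma=0$.

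*(b) Four large items, each followed by dust, have $\Gamma\le0$.*

Take $x'=x+4s$, and measure lengths in units of $s/8$. Almost surely, $[x,x')$ contains exactly one dyadic interval of length $16$. Translate it to $[0,16)$, so that $[x,x')=[-y,32-y)$ with $y$ uniform on $(0,16)$. For $y<8$, use the following layouts.

| Range | Intervals | $(D_1,\dots,D_4)$ |
|---|---|---|
| $0<y<4$ | $[0,16),[17,18),[20,24),[26,28)$ | $(-1,3,1,2)$ |
| variant for $0<y<2$ | $[0,16),[20,24),[25,26),[28,30)$ | $(-1,1,3,2)$ |
| $4<y<8$ | $[-4,-2),[0,16),[17,18),[20,24)$ | $(2,-1,3,1)$ |
| variant for $4<y<6$ | $[-4,-2),[0,16),[20,24),[25,26)$ | $(2,-1,1,3)$ |

When a variant is available, choose it with probability $2a/(1+a)$. For $y>8$, use the mirror image.

With $z=a-a^2+a^3$, the conditional returns on the four quarters of the range of $y$ are
$$(a^{-1},a^2,z,a^2),\qquad(a^2,a^{-1},a^2,z),$$
and their reversals. Each large item therefore has return $c_2$.

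Gaps between large items are at least one unit long, which is enough for dust. On each range $2k<y<2k+2$, and for either choice of layout, the final gap is a positive function of $y$ with slope $\pm1$. It is therefore shorter than half a unit with probability at most $1/4$. All dust items have return at least $3/4$, proving (b).

*(c) If a large item $i$ is followed by a run $Z$ of smaller items with $S(Z)>s/32$, then $Z$ has a prefix $Z'$ with $\Gamma(iZ')\le8\delta s-s/5120$.*

By (2), it suffices to find $Z'$ with $S(iZ')\le2s$ and a fair scheme for $iZ'$ with advance at most $S(iZ')-s/2560$.

Let $Z_0$ be the longest prefix of $Z$ that is dust. If $S(Z_0)\ge s/64$, the scheme in (a) works with $Z'=Z_0$. Otherwise the next item $j$ has size $s'\in[s/32,s/2]$, and we take $Z'=Z_0j$.

Apply the scheme in (a), ending at a point $y$, and then take a split step for $j$. Translate by a multiple of $s$ so that $y\in[0,s)$. If $y<s/2$, the interval of $i$ ends at $0$. We raise the return of $j$ as follows.

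- Suppose $s'\le s/4$. With probability $1/8$, we have $y\in[s/4,s/2)$ and $D_j=2$. On this event, give $j$ the interval of length $s'/2$ starting at $s/8$, put the dust in $[0,s/8)$, and keep the end point. The return rises by $a(1-a)/8>1/40$.
- Suppose $s'=s/2$. The split step has $D_j=0$ exactly when $y\in[s/4,s/2)$ or $y\in[3s/4,s)$, and it then ends at $y+3s/4$. In the first case, instead give $j$ the interval $[s/4,s/2)$, put the dust in $[0,s/4)$, and end at $y+s/4$. In the second, give $j$ the interval $[s,2s)$ and end at $y+5s/4$. Modulo $s$, this exchanges the images of the two ranges of $y$. The map therefore remains a measure-preserving bijection, with the same advance. The return rises by $(1-a)^2/(4a)>1/40$.

With probability $1/40$, replace this improved scheme by the scheme in (a) followed by a short step for $j$. The mixture is fair, because $(39/40)(c_1+1/40)\ge c_1$. Its advance is $s+s'-s'/80$, and $s'/80\ge s/2560$. This proves (c).

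We now show that every run $R$ with all sizes at most $s$ has
$$\Gamma(R)\le30\delta s.\tag{3}$$
The proof is by induction over powers of two $s$, starting below the smallest size, where $R$ is empty.

Mark each large item whose following maximal run of smaller items has total size more than $s/32$. Suppose $k$ items are marked. Then $R$ decomposes into the following pieces.

- There are $k$ runs as in (c).
- There are at most $k+1$ runs of smaller items, each with $\Gamma\le15\delta s$ by induction.
- There are at most $k+1$ chains of unmarked large items with their dust. Each splits into groups of four and at most three single items, so it has $\Gamma\le15\delta s$ by (a) and (b).

Hence $\Gamma(R)\le30\delta s+k(38\delta-1/5120)s$, which proves (3).

The whole input thus has a scheme with advance at most $1+\sigma$ and all returns at least $c_1+\delta$. For $\sigma<1/20$, replace it by short steps with probability $20\sigma$, reducing the advance to at most $1-9\sigma$. Lemma 1 then gives an alphabetic code with
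$$\sum_iw(i)a^{l'(i)}\ge(1-20\sigma)(c_1+\delta)\sum_iw(i)a^{l(i)}.$$
By Corollary 1, $\sigma\to0$ as $q_a(w)\to0$. $\square$

## 5 Bounds Near and Below One Half

A *partial layout* in an open interval $J$ assigns dyadic intervals, in order, to some of the items, with closures that are disjoint and contained in $J$. The other items fit in the gaps, so a partial layout in $(0,1)$ extends to an alphabetic code.

We use a version of the classical Fibonacci tree. In a dyadic interval divided into $2^k$ equal cells, the pattern $P_k$ is empty if $k\le1$. Otherwise it consists of $P_{k-1}$ in the first half, the third quarter as a single interval, and $P_{k-2}$ in the last quarter. By induction, its intervals have disjoint closures in the interior. It has fewer than $\varphi^k$ intervals and leaves at most $\varphi^{k+1}$ cells uncovered.

**Theorem 4.** *For $1/2<a<1$, there is an integer $M=O(\alpha^\beta)$ such that $q_a(w)\le1/(8M)$ implies*
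$$L_a^{\rm alph}(w)\le H_\alpha(w)+\frac{15+\lg M}{\alpha-1}.$$
*As $a\downarrow1/2$, $\Delta(a)=(\beta\lg\alpha+O(1))/\alpha$. The same asymptotic formula holds if $L_a^{\rm h}$ is replaced by $H_\alpha$ in Definition 1.*

**Proof of the upper bound.** Put $\epsilon=1/\alpha$, and call $u_i=w(i)^\alpha$ the *mass* of item $i$. An interval $I_i$ contributes $u_i^\epsilon|I_i|^{1-\epsilon}$ to $\sum_iw(i)a^{l(i)}$. For a subsequence $R$ of the input, let $U(R)$ be its total mass, and define $\mu(R)$ by
$$\mu(R)^\epsilon=\inf_J\ \sup\ |J|^{\epsilon-1}\sum_iu_i^\epsilon|I_i|^{1-\epsilon}.$$
The infimum is over bounded nonempty open intervals, and the supremum is over partial layouts of $R$ in $J$. Deleting items cannot increase $\mu$.

Let $k$ be least with $9(\varphi/2)^k\le\epsilon$, and put $M=\lceil2\varphi^{k+2}\rceil$. Since $(2/\varphi)^\beta=\varphi$, we have $M=O(\alpha^\beta)$. We need three rules.

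*(i) $\mu(RR')\ge\mu(R)+\mu(R')$.*

Divide $J$ in the ratio $\mu(R):\mu(R')$.

*(ii) If $R$ has $M$ items of mass at least $u$, then $\mu(R)\ge u/e$.*

Choose a power of two $h$ with $2^kh\le|J|<2^{k+1}h$. The dyadic cells of length $h$ with interiors in $J$ cover all but $2h$ of it. Their union consists of maximal dyadic intervals, with at most two of each length $2^jh$ for $0\le j\le k$. Fill each of these with $P_j$.

This uses at most $M$ intervals and leaves at most $2\varphi^{k+3}h\le\epsilon|J|$ uncovered. Since $t^{1-\epsilon}$ is subadditive, their total contribution is at least
$$u^\epsilon\big((1-\epsilon)|J|\big)^{1-\epsilon}\ge(u/e)^\epsilon|J|^{1-\epsilon}.$$

*(iii) If $\mu(R),\mu(R')\ge\nu$ and $u_i\ge\nu$, then $\mu(R\,i\,R')\ge u_i^{1/4}\nu^{3/4}$.*

The interval $J$ contains the closure of a dyadic interval of length $t|J|$ with $t\ge1/4$. Give it to $i$, and use the two sides for $R$ and $R'$. Using $y^{1-\epsilon}\ge y$ on $[0,1]$ and then the arithmetic–geometric mean inequality, the normalized contribution is at least
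$$tu_i^\epsilon+(1-t)\nu^\epsilon\ge(u_i^t\nu^{1-t})^\epsilon\ge(u_i^{1/4}\nu^{3/4})^\epsilon.$$

With $\eta=2^{-14}/M$, we claim that if all masses in $R$ are at most $s$, then
$$\mu(R)\ge\eta\,(U(R)-4Ms).\tag{4}$$
This is trivial when $s$ is below every positive mass. Assume it for $s/2$, and prove it for $s$ by induction on the number of items.

Call masses above $s/2$ *large* and the others *small*, and put $b=2Ms$. Call a sequence *rich* if at least one of the following holds:

- Some run in it has $M$ large items and small mass less than $2b$.
- Some large item in it has small mass at least $2b$ on each side.

A rich sequence has $\mu\ge2^{-10}s=8\eta b$. In the first case this follows from (ii). In the second, each side has $\mu\ge\eta b=2^{-13}s$ by (4) for $s/2$, and (iii) applies.

In a sequence that is not rich, each large item is within small mass $2b$ of an end, and fewer than $M$ are so close to either end. There are thus fewer than $2M$ large items, with total mass at most $b$. Deleting them and using (4) for $s/2$ gives $\mu\ge\eta(U-2b)$, which is (4).

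If $R$ is rich, write $R=PQR'$, where $PQ$ is its shortest rich prefix and $Q$ is the shortest rich suffix of that prefix. Then $P$ is not rich, and deleting either end item of $Q$ destroys richness. Consequently $Q$ has at most $2M$ large items and small mass less than $4b+s$, so $U(Q)\le6b$. By (i) and the inner induction,
$$\mu(R)\ge\eta(U(P)-2b)+8\eta b+\eta(U(R')-2b)\ge\eta(U(R)-2b).$$
This proves (4).

For the whole input, take $s=q_a(w)U$. If $q_a(w)\le1/(8M)$, then (4) gives $\mu\ge2^{-15}U/M$. Taking $J=(0,1)$ gives $L_a^{\rm alph}\le-(\lg\mu)/(\alpha-1)$, and $H_\alpha=-(\lg U)/(\alpha-1)$. The stated bound follows. As $H_\alpha\le L_a^{\rm h}$, it also bounds $\Delta(a)$.

**Proof of the lower bound.** Take any alphabetic code for $w^{(m)}$, with the notation of Section 3, and put $g_k=f_k+N_k$. From $f_{k+1}=2f_k-(N_{k+1}-N_k)$ and Lemma 2,
$$g_{k+1}=g_k+f_k,\qquad f_{k+1}\ge g_k+1.\tag{5}$$
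Thus $g_{k+2}\ge g_{k+1}+g_k$, and so $f_{k+r}\ge\varphi^{r-2}f_k$ for all $r\ge0$.

Let $z_k=2^{-k}f_k$. Let $\ell$ be the first level with $f_\ell\ge N$, and put $t=\ell-m\ge0$. Since $f_\ell<2N$, we have $2^{-t}\le z_\ell<2^{1-t}$.

Define $\xi_d=z_{d-1}-z_d$ for $1\le d\le\ell$, and $\xi_{\ell+1}=2^{-t-1}$. For $d\le\ell$, $\xi_d$ is the total length of the heavy intervals of depth $d$. There are at most $N$ deeper heavy items, and $2a=2^\epsilon$, so
$$X:=\frac1N\sum_ia^{d_i-m}\le\sum_{d=1}^{\ell+1}\xi_d\,2^{\epsilon(d-m)},\qquad\sum_d\xi_d\le1-2^{-t-1}.$$

Put $d_0=m-\beta t$, so that $(2/\varphi)^{\ell-d_0}=2^t$. The growth of $f$ gives
$$\xi_d\le z_{d-1}\le\varphi^2(2/\varphi)^{\ell-d+1}z_\ell\le4\varphi\,(\varphi/2)^{d-d_0}.$$
For $\epsilon\le1/4$, this geometric bound implies $\sum_{d>d_0}\xi_d(2^{\epsilon(d-d_0)}-1)=O(\epsilon)$, with an absolute constant. Therefore
$$X\le2^{-\epsilon\beta t}\big(1-2^{-t-1}+O(\epsilon)\big).$$

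With $y=2^{-t}/\epsilon$, we obtain
$$\ln X\le\epsilon\beta\ln\epsilon+\epsilon(\beta\ln y-y/2)+O(\epsilon)\le-\epsilon\beta\ln\alpha+O(\epsilon).$$
Uniformly in $m$, then, $L_a^{\rm alph}(w^{(m)})\ge m+(\beta\lg\alpha-O(1))/\alpha$. Since $H_\alpha(w^{(m)})=m$ and $L_a^{\rm h}(w^{(m)})\le m+o(1)$, both lower bounds follow. $\square$

**Theorem 5.** *For $0<a\le1/2$, $\Delta(a)=\log_a\dfrac{a(1-a)}{1-a-a^2}$.*

**Proof.** In this range the unary code, with lengths $1,2,\dots,n-1,n-1$ assigned by decreasing weight, is optimal among all codes [3]. As the number of items of largest weight grows, its success probability is $w_{\max}(a/(1-a)+o(1))$.

Give the intervals of $P_k$ in $(0,1)$ to items of largest weight. They contribute $w_{\max}p_k$, where $p_0=p_1=0$ and $p_k=a^2+ap_{k-1}+a^2p_{k-2}$. Since $p_k\to a^2/(1-a-a^2)$, this proves the upper bound, which settles $a=1/2$.

For $a<1/2$, consider any alphabetic code for $w^{(m)}$. By (5), $f_{k+1}\ge2+\sum_{j<k}f_j$. Hence $f_0,f_1,\dots$ is at least $1,2,3,5,8,\dots$ term by term, and
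$$\sum_ia^{d_i}=\sum_{k\ge1}a^k(2f_{k-1}-f_k)=1-(1-2a)\sum_{k\ge0}a^kf_k\le1-\frac{(1-2a)(1+a)}{1-a-a^2}.$$
The right side equals $a^2/(1-a-a^2)$, so the bound is tight. $\square$

The exact value of $\Delta$ on $(1/2,a_0)$ remains open. The interval $[a_0,a_*]$ that our proof supplies is very short, as we have not optimized the constants in Theorem 3. Wherever we have determined $\Delta$, the inputs $w^{(m)}$ are asymptotically worst, and we conjecture that this holds for every $a$.
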